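# A SHORT PROOF OF THE MDL PENALTY EXPANSIONS FOR LINEAR MIXED EFFECTS MODELS WITH KNOWN COVARIANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Li, Yao, Craiu and Zou (2014) supported their minimum description length (MDL) criteria for linear mixed effects models by expanding the penalties uniformly over nested models of dimension $1\le p\le n/2$. We give a short proof of these expansions for known covariance parameters, $n$ independent balanced clusters with random design, and fixed square-summable coefficients. It uses the law of large numbers, monotonicity in $p$, and one application of Kolmogorov's inequality. The covariates need not be normal. The published statement needs two corrections: a factor is misprinted, and the first covariate must carry signal. In the original design the latter means $\beta_1\ne0$, and we show that it is necessary. We also prove the accompanying redundancy theorem with a bounded remainder, for nonzero coefficients and, as in the original proof, with no charge for the hyperparameter.

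*Key words and phrases:* Kolmogorov's inequality, linear mixed effects, minimum description length, nested models, redundancy.

## 1. Introduction

Unlike AIC and BIC, a selection criterion derived from the minimum description length (MDL) principle (Rissanen (1978)) can have a penalty that depends on the data. To understand such a criterion one needs the size of its penalty for all candidate models at once. Hansen and Yu (2001, 2003) developed mixture MDL criteria for independent observations and related them to AIC and BIC. Li, Yao, Craiu and Zou (2014), henceforth LYCZ, extended these criteria to the linear mixed effects (LME) model of Laird and Ware (1982). Their Theorem 1 gives the redundancy of the code. Their Theorem 2, our main concern, expands the statistics that determine the penalties, uniformly over $1\le p\le n/2$.

For independent Gaussian data, each residual sum of squares is a scaled chi-squared variable. This underlies the work of Breiman and Freedman (1983), and Leeb (2008) obtained uniform bounds from it through exponential tail estimates and Bonferroni's inequality. In an LME model the chi-squared law is lost, because whitening the errors makes the omitted covariates nonspherical. LYCZ therefore split the residual sum of squares into three terms and adapt Lemmas 2.2–2.5 of Breiman and Freedman (1983). They represent one term as a chi-squared sum weighted by the eigenvalues of a random matrix, and then approximate the trace of that matrix. This approximation is argued from a block structure that the hat matrix does not have.

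Our proof needs no eigenvalues, traces, or tail estimates. The unexplained signal decreases with $p$ and is already small at a large fixed $p$, so the law of large numbers in fixed dimension controls it uniformly. Given the design, what remains is a sequence of partial sums of independent variables, and Kolmogorov's inequality handles all of them together. Both devices are classical. The passage from pointwise to uniform convergence through monotonicity goes back to Pólya (1920). Maximal inequalities for nested sums of squares are familiar from fixed-design problems (e.g., Beran (1996); Beran and Dümbgen (1998)). Our contribution is to notice that these two devices suffice here.

Section 2 sets out the model and the criteria. Section 3 states the results and explains the two corrections. Section 4 concludes, and the proofs are in the Appendix.

## 2. MDL Criteria for Mixed Effects Models

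### 2.1. The model and its sums of squares

For subjects $i=1,\ldots,n$, let
$$
y_i=X_i\beta+Z_i\mathbf b_i+\varepsilon_i,\qquad \mathbf b_i\sim N(0,D),\quad \varepsilon_i\sim N(0,\sigma^2I_{n_i}).
$$
The $\mathbf b_i$ and $\varepsilon_i$ are mutually independent and independent of the design. Throughout, $D$ and $\sigma^2>0$ are known. Given the design, $y_i$ has covariance $\Sigma_i=\sigma^2W_i$, where
$$
W_i=I_{n_i}+\sigma^{-2}Z_iDZ_i^\top\succeq I_{n_i}.
$$

Stack the responses and designs into $y$ and $X$, with $N=\sum_i n_i$ rows. Put $W=\mathrm{diag}(W_1,\ldots,W_n)$ and $y^*=W^{-1/2}y$. Let $H_p$ be the orthogonal projection onto the span of the first $p$ columns of $W^{-1/2}X$, with $H_0=0$. The statistics in (2.1)–(2.3) of LYCZ are
$$
FSS_W(p)=\|H_py^*\|^2,\qquad RSS_W(p)=\|(I-H_p)y^*\|^2,
$$
$$
FSS_\sigma(p)=\frac{FSS_W(p)}{\sigma^2},\qquad F(p)=\frac{(N-p)FSS_W(p)}{p\,RSS_W(p)}.
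$$

### 2.2. The penalties

Consider a model with $p$ covariates, and let $A=\sum_iX_i^\top\Sigma_i^{-1}X_i$. Let $Q_g$ be the density of $y$ obtained by mixing the model density $f_\beta$ over $\beta\sim N(0,gA^{-1})$, $g\ge0$. This is the $g$-prior of Zellner (1986). Put $Q(y)=\max_{g\ge0}Q_g(y)$.

Up to a term common to all candidate models, the criterion $l\mathrm{MDL}_0$ of LYCZ is $-\log Q(y)$, plus a charge of $(\log n)/2$ when the maximizing $g$ is positive. As shown in Appendix A.1, the penalty in $-\log Q$ is $\phi(FSS_\sigma(p))/2$, where
$$
\phi(t)=\min_{g\ge0}\Big\{p\log(1+g)+\frac{t}{1+g}\Big\}
=\begin{cases}t,&0\le t\le p,\\ p+p\log(t/p),&t>p.\end{cases}\tag{2.1}
$$
Their second criterion, $l\mathrm{MDL}$, also mixes over $\sigma^2$. Its data-dependent penalty is $(p/2)\log F(p)$ when $F(p)>1$.

## 3. Theoretical Results

We first take the design and $p$ as fixed. The redundancy of $Q$ is $R(Q)=E_\beta\log\{f_\beta(y)/Q(y)\}$. LYCZ say that it achieves the lower bound of Rissanen (1986) when $R(Q)=(p/2)\log n\,(1+o(1))$. That bound allows an exceptional Lebesgue-null set of parameters. Here the exceptional set is exactly $\{0\}$.

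**Theorem 1.** *Suppose that $D$ and $\sigma^2$ are known, $p$ is fixed, and $A/n\to C$ for a positive definite $C$. Then*
$$
R(Q)=\frac p2\log n+O(1)\quad\text{for every }\beta\ne0,
$$
*while $R(Q)=O(1)$ for $\beta=0$.*

As in the calculation of LYCZ, the charge for $g$ is not counted. Counting it would change the leading term to $\{(p+1)/2\}\log n$ for $\beta\neq0$. We prove both directions of the estimate directly, since the maximized function $Q$ is not normalized and Rissanen's bound concerns densities.

We now turn to the random design. Let $n_i=m$ be fixed, so that $N=nm$, and let the design have columns $X_{i1},X_{i2},\ldots\in\mathbb R^m$. The mean $X_i\beta$ is now $\mu_i=\sum_{j\ge1}\beta_jX_{ij}$. The sequence $\beta$ is fixed, with
$$
\sigma_p^2=\sum_{j>p}\beta_j^2,\qquad \sigma_0^2<\infty .
$$
We make the following assumptions.

**(A1)** The subject designs $(Z_i,X_{i1},X_{i2},\ldots)$ are i.i.d. over $i$, and $E(X_{1j}^\top X_{1k})=m\,1\{j=k\}$.

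**(A2)** The first $\lfloor n/2\rfloor$ columns of $X$ are almost surely linearly independent.

Under (A1), the series for $\mu_i$ converges in mean square. Orthonormality is only a normalization, since Gram–Schmidt orthonormalization of the covariates leaves the nested models unchanged. Assumption (A2) says that the inverses in the formulas of LYCZ exist.

Call the design *standard* if, in addition, $X_{11},X_{12},\ldots$ are centered, i.i.d., and independent of $Z_1$. LYCZ work with a standard design with $N(0,I_m)$ columns, for which (A2) is automatic.

**Theorem 2.** *Assume (A1) and (A2), with $D$ and $\sigma^2$ known. There are constants $c_0,c_1,\ldots\in(0,1]$, not depending on $n$, with the following properties.*

*(a) In probability,*
$$
\Delta_n:=\max_{0\le p\le n/2}\Big|\frac{RSS_W(p)}{N}-\Big(1-\frac pN\Big)(c_p\sigma_p^2+\sigma^2)\Big|\longrightarrow0.\tag{3.1}
$$

*(b) If $r\geq1$ is fixed and $c_r\sigma_r^2<c_0\sigma_0^2$ then, uniformly over $r\le p\le n/2$,*
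$$
FSS_\sigma(p)=\frac N{\sigma^2}\Big[c_0\sigma_0^2-c_p\sigma_p^2+\frac pN(c_p\sigma_p^2+\sigma^2)\Big](1+o_p(1)),\tag{3.2}
$$
$$
F(p)=\Big[\frac Np\,\frac{c_0\sigma_0^2-c_p\sigma_p^2}{c_p\sigma_p^2+\sigma^2}+1\Big](1+o_p(1)).\tag{3.3}
$$

*(c) For a standard design one can take $c_p=m^{-1}E(X_{11}^\top W_1^{-1}X_{11})$ for all $p$. In that case (3.2) and (3.3) hold uniformly over $r\le p\le n/2$ whenever $\beta_r\ne0$. In particular, they hold uniformly over $1\le p\le n/2$ if $\beta_1\ne0$.*

This is Theorem 2 of LYCZ under weaker distributional assumptions, with two corrections.

The first is typographical. Their statement prints the last term in the bracket of (3.2) as $p/\{N(c_p\sigma_p^2+\sigma^2)\}$, whereas their proof ends with the term given here. The printed version is false in general. For $\beta=(1,0,0,\ldots)$, comparing it with (3.2) at $p=1$ and at $p=\lfloor n/2\rfloor$ forces $\sigma^2=1$.

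The second is the condition $\beta_1\neq0$, which they do not state. No proof can remove it.

**Proposition 1.** *Take a standard design with $N(0,I_m)$ columns, and fix $p\ge1$ with $\beta_1=\cdots=\beta_p=0$. Then neither $FSS_\sigma(p)$ nor $F(p)$ has the form $d_n(1+o_p(1))$ with nonrandom $d_n>0$.*

Thus, in the setting of LYCZ, Theorem 2 gives the expansions on the entire range on which they are true: from the first nonzero coefficient up to $n/2$. If $\beta=0$, they fail for every fixed $p$ but hold once $p\to\infty$; see Remark 2 in the Appendix.

## 4. Conclusion

The uniform expansions of the MDL penalties reduce to a fixed-dimensional law of large numbers and a maximal inequality. The constant $c_p$ enters only through $c_p\sigma_p^2$, which is small for large $p$. This is why no high-dimensional trace has to be evaluated. The same proof covers non-normal covariates and random slopes, for which $Z_i$ shares columns with $X_i$. Like the two theorems of LYCZ, our results use the true covariance, and we make no claim about an estimated $D$.

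## Appendix: Derivations and Proofs

### A.1. The code length

Let $X$ have $p$ columns, and write $H=H_p$, $v=y^*/\sigma$, and $\nu=W^{-1/2}X\beta/\sigma$. Then
$$
H\nu=\nu,\qquad \lambda:=\|\nu\|^2=\beta^\top A\beta .
$$
Under $f_\beta$ we have $v\sim N(\nu,I)$, and under $Q_g$ we have $v\sim N(0,I+gH)$. The matrix $I+gH$ has determinant $(1+g)^p$ and inverse $I-H+H/(1+g)$.

Put $T=\|Hv\|^2=FSS_\sigma(p)$ and $U=\|Hv-\nu\|^2$. Both log densities contain the term $-\|(I-H)v\|^2/2$, which cancels in their difference. Hence
$$
2\log\frac{f_\beta(y)}{Q_g(y)}=p\log(1+g)+\frac T{1+g}-U.\tag{A.1}
$$
The minimum over $g\geq0$ is attained at $1+g=\max(T/p,1)$, and equals $\phi(T)-U$.

### A.2. Proofs of the results

**Proof of Theorem 1.** Under $f_\beta$ we have $U\sim\chi^2_p$, so (A.1) gives $2R(Q)=E\phi(T)-p$. The triangle inequality gives $\lambda/2-U\le T\le2\lambda+2U$. By (2.1), $\phi$ is increasing with slope at most one, so
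$$
\phi(\lambda/2)-U\le\phi(T)\le\phi(2\lambda)+2U.
$$
Taking expectations,
$$
\phi(\lambda/2)-2p\le2R(Q)\le\phi(2\lambda)+p.
$$
If $\beta\ne0$, then $\lambda/n\to\beta^\top C\beta>0$, and both bounds are $p\log n+O(1)$. If $\beta=0$, both are constants. $\square$

**Proof of Theorem 2.** Let $\mu$ be the stacked vector of the $\mu_i$, and put $\mu^*=W^{-1/2}\mu$. On square-integrable random vectors in $\mathbb R^m$, use the inner product
$$
\langle u,v\rangle=m^{-1}E(u^\top W_1^{-1}v).
$$
Let $\rho_p$ be the distance, in this inner product, from $\mu_1$ to the span of $X_{11},\ldots,X_{1p}$. Then $\rho_p$ is nonincreasing in $p$, and $\rho_p\le\sigma_p$ because $W_1^{-1}\preceq I$. If $\rho_p=0$, then $\mu_1$ lies in that span, and (A1) forces $\sigma_p=0$. We can therefore write
$$
\rho_p^2=c_p\sigma_p^2,\qquad c_p\in(0,1].
$$

*Step 1: the signal.* Put
$$
s_n(p)=N^{-1}\|(I-H_p)\mu^*\|^2,\qquad t_n(p)=(1-p/N)\rho_p^2.
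$$
For fixed $p$ we have $\rho_p^2=\langle\mu_1,\mu_1\rangle-\gamma^\top G^{-1}\gamma$. Here $\gamma_j=\langle X_{1j},\mu_1\rangle$ and $G_{jk}=\langle X_{1j},X_{1k}\rangle$ for $j,k\le p$, and $G$ is nonsingular by (A1). The quantity $s_n(p)$ is the same expression with each expectation replaced by an average over the $n$ subjects. By the law of large numbers, $s_n(p)\to\rho_p^2$ in probability. Clearly $t_n(p)\to\rho_p^2$ as well.

Both $s_n$ and $t_n$ are nonnegative and nonincreasing in $p$. For fixed $K$, it follows that
$$
\max_{0\le p\le n/2}|s_n(p)-t_n(p)|\le\max_{0\le p\le K}|s_n(p)-t_n(p)|+\max\{s_n(K),t_n(K)\}=\rho_K^2+o_p(1).
$$
Since $\rho_K^2\le\sigma_K^2\to0$ as $K\to\infty$, the left side tends to zero in probability.

*Step 2: the noise.* Condition on the design, so that $y^*\sim N(\mu^*,\sigma^2I_N)$. By (A2), there is an orthonormal basis of $\mathbb R^N$ whose first $p$ vectors span the range of $H_p$, for every $p\le n/2$. In this basis $y^*$ has independent coordinates $\xi_k\sim N(a_k,\sigma^2)$, where the $a_k$ are the coordinates of $\mu^*$. Thus
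$$
RSS_W(p)-Ns_n(p)-(N-p)\sigma^2=\sum_{k=p+1}^N(\xi_k^2-a_k^2-\sigma^2).
$$
The summands are independent, with mean zero and variance $2\sigma^4+4\sigma^2a_k^2$.

Kolmogorov's inequality (Billingsley (1995, Theorem 22.4)) states that the partial sums $S_k$ of independent centered variables satisfy $P(\max_{k\le N}|S_k|\ge x)\le\mathrm{var}(S_N)/x^2$. Apply it to the summands in reverse order. Then average over the design, using $E\sum_ka_k^2=E\|\mu^*\|^2\le N\sigma_0^2$. For every $\eta>0$ this gives
$$
P\Big(\max_{0\le p\le n/2}\Big|\frac{RSS_W(p)}N-s_n(p)-\Big(1-\frac pN\Big)\sigma^2\Big|\ge\eta\Big)\le\frac{2\sigma^4+4\sigma^2\sigma_0^2}{N\eta^2}.
$$
Together with Step 1, this proves (a).

*Step 3: the expansions.* Since $FSS_W(p)=RSS_W(0)-RSS_W(p)$, the definition of $\Delta_n$ gives
$$
\Big|\frac{FSS_W(p)}N-\Big[\rho_0^2-\rho_p^2+\frac pN(\rho_p^2+\sigma^2)\Big]\Big|\le2\Delta_n .
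$$
For $p\ge r$ the bracket is at least $\rho_0^2-\rho_r^2>0$, which proves (3.2). Since $p\le N/2$, (3.1) also gives
$$
\frac{RSS_W(p)}{N-p}=(\rho_p^2+\sigma^2)(1+o_p(1))
$$
uniformly. Dividing the two expansions yields (3.3), and (b) follows.

For a standard design, $\langle X_{1j},X_{1k}\rangle=c\,1\{j=k\}$ with $c=m^{-1}E(X_{11}^\top W_1^{-1}X_{11})\in(0,1]$. Hence $\rho_p^2=c\sigma_p^2$ for all $p$, which is (c). $\square$

**Remark 1.** The proof also covers nonrandom $Z_i$ that vary with $i$, provided the $X_{ij}$ are i.i.d. $N(0,I_m)$ and $N^{-1}\mathrm{tr}(W^{-1})\to c>0$. Take $\langle u,v\rangle=c\,m^{-1}E(u^\top v)$. Each average in Step 1 has mean tending to the corresponding inner product, and variance $O(1/n)$ because $W_i^{-1}\preceq I$. Chebyshev's inequality then replaces the law of large numbers, and the theorem holds with $c_p=c$.

**Remark 2.** If $\beta=0$, the $\xi_k$ in Step 2 are i.i.d. $N(0,\sigma^2)$, so $FSS_\sigma(p)/p$ is a running mean of i.i.d. $\chi_1^2$ variables. By the strong law and (3.1), the expansions (3.2) and (3.3) then hold uniformly over $r_n\le p\le n/2$, for any $r_n\to\infty$.

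**Proof of Proposition 1.** Condition on the $Z_i$ and the first $p$ columns of $X$. Then
$$
y^*/\sigma\sim N(0,\,I+\sigma^{-2}\sigma_0^2W^{-1}),
$$
and this covariance has eigenvalues in $[1,\kappa]$, where $\kappa=1+\sigma_0^2/\sigma^2$. Let $\zeta\sim N(0,\Gamma)$ be the coordinates of $H_py^*/\sigma$ in an orthonormal basis of the range of $H_p$. The eigenvalues of $\Gamma$ also lie in $[1,\kappa]$. With $V=\zeta^\top\Gamma^{-1}\zeta\sim\chi_p^2$, we get
$$
V\le FSS_\sigma(p)=\|\zeta\|^2\le\kappa V.
$$
The events $\{FSS_\sigma(p)\le1\}$ and $\{FSS_\sigma(p)\ge4\}$ therefore have probabilities bounded away from zero. The ratio $FSS_\sigma(p)/d_n$ is at most $1/2$ on the first event if $d_n\ge2$, and exceeds $2$ on the second if $d_n<2$. So it cannot tend to one in probability.

By (3.1), $F(p)$ is a positive constant times $FSS_\sigma(p)(1+o_p(1))$, so the same conclusion holds for $F(p)$. $\square$
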